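# Separation and estimation of mixed pure-jump moving averages from a single path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sums of finitely many causal moving averages whose drivers have no Gaussian part. We prove that one path of the sum, observed on a bounded interval, determines the response to every single jump. For processes started at time zero, the kernels may be arbitrary integrable functions, and the drivers may be dependent, of infinite variation, or modulated by stochastic volatility. For kernels that are analytic away from the origin, an unobserved infinite past is also allowed. For Lévy drivers started at time zero, we obtain necessary and sufficient conditions for equivalence and for singularity of two laws, together with the likelihood ratio. For stable drivers and kernels holomorphic in a sector, we show that the number of components, the stability indices and the kernels themselves can be estimated consistently from high-frequency data on a fixed interval. This is impossible for $C^\infty$ kernels, although their laws are pairwise singular.

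## 1 Introduction

### 1.1 Overview

A mixed moving average with $q$ components is a process of the form
$$X_t=\sum_{j=1}^q\int_0^t g_j(t-s)\,dL^j_s,\qquad t\in[0,T],\tag{1.1}$$
or its counterpart with stationary increments, in which integration starts at $-\infty$. For $g_j(t)=b_jt^{H_j-1/\beta_j}$ and independent symmetric $\beta_j$-stable $L^j$, the latter is the mixed fractional stable process of Mies and Podolskij (2023). They treat it as a test case for general non-semimartingales, and they ask which components can be identified from high-frequency observations of the sum.

On a fixed interval, their moment estimators only reach components that are not much smoother than the roughest one. Their Theorem 3.4 indicates that more is possible: if $1<\beta_j<2$ and $H_j>1/\beta_j$, different parameters give singular laws. The proof locates each jump by the cusp it leaves in the path. They leave open whether consistent estimators exist in this regime.

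In this paper we show that the phenomenon requires neither cusps nor self-similarity. A jump of $L=(L^1,\dots,L^q)$ at time $s$ adds the function $g(\cdot-s)\cdot\Delta L_s$ to $X$. We call this function a *pulse*. Our main result, Theorem 2.2, states that for pure-jump drivers and arbitrary integrable kernels, the path (1.1) determines all its pulses. Unless two kernels are indistinguishable for a trivial reason, one real-valued path therefore determines any finite number of independent Lévy drivers.

For $q\ge2$ this is not a deconvolution problem. The map $L\mapsto X$ annihilates $dL=(g_2*\varphi,-g_1*\varphi,0,\dots,0)$ for every $\varphi$, so it is far from injective. Nor can one search the path for singularities. The kernels may be infinitely differentiable or nowhere continuous, and the jumps may be dense and not summable.

Our argument is algebraic. We couple two drivers that produce the same path, take independent copies of the pair, and form their determinant in the convolution algebra. Independence prevents cancellation between the atoms of this determinant. Cramer's rule and Titchmarsh's convolution theorem then transfer the equation from the whole noise to single jumps.

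There are three statistical consequences. First, for Lévy drivers the experiment (1.1) reduces to the observation of a Poisson measure. This settles equivalence and singularity for all kernels and all Lévy measures (Theorem 3.1). Second, for stable drivers there is an infinite-dimensional class of kernels over which $q$, the indices and the kernels can be estimated consistently on a fixed interval, even with an unobserved past (Theorem 3.3). The class contains the regime left open by Mies and Podolskij. Third, the gap they point out between singularity and estimability is real, and it occurs for $C^\infty$ kernels (Theorem 3.4).

### 1.2 Related work

(i) **Fractional kernels.** The closest result is Theorem 3.4 of Mies and Podolskij (2023), which rests on the path analysis of Takashima (1989). For one kernel behaving like $t^\alpha$ at zero, Basse-O'Connor, Lachièze-Rey and Podolskij (2017) express limits of power variations through the jumps. For one fractional Lévy process with locally finitely many jumps, Zhao (2026, Theorem 20.23) recovers the jump history from an interval of increments. All these results use the power singularity.

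(ii) **Recovery of the noise.** For $q=1$ and a known kernel, (1.1) is inverted by Titchmarsh's theorem. Cohen and Maejima (2011) and Sauri (2019) recover one driver linearly from observations on the whole line. Basse-O'Connor and Rosiński (2016) call a process strictly representable if it has the filtration of a driving random measure, and they note that this property can be difficult to attain. Corollary 2.3 establishes it for a large class of mixed models. Separation of summands is known in other settings under disjointness (Furstenberg, 1967) or under sparsity and incoherence (Donoho and Huo, 2001). We assume neither.

(iii) **Equivalence and singularity.** For Lévy processes the criterion is classical (Sato, 1999, Section 33). It underlies the identifiability condition of Aït-Sahalia and Jacod (2012). For other infinitely divisible processes, conditions on the Lévy measures are sufficient for equivalence; see Briggs (1975). Their necessity is the difficult part, because the path may carry less information than the underlying Poisson measure. Gaussian mixtures behave differently, since sufficiently smooth components are invisible (Cheridito, 2001; van Zanten, 2007).

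(iv) **Nonparametric kernel estimation.** Brockwell, Ferrazzano and Klüppelberg (2013) and Kampf, Shevchenko and Spodarev (2018) estimate one kernel over a growing time horizon. The latter authors, who consider two-sided positive definite kernels, regard consistency on a fixed interval as unlikely but have no proof. For causal kernels, Theorems 3.3 and 3.4 show that the answer depends on the regularity class. Abstract families that are pairwise singular but not estimable are discussed by Mauldin, Preiss and von Weizsäcker (1983).

Several classical devices enter our proofs. We detect atoms by averaging over frequencies, as in Wiener's lemma. We pass from uniqueness to measurability as in Yamada and Watanabe (1971). We localize analytic singularities with the Gaussian wave packets of Bros and Iagolnitzer, and we obtain uniform tests by the minimax argument of Le Cam and Kraft (see Kraft, 1955). To our knowledge, the determinant argument is new.

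### 1.3 Outline of the paper

Section 2 contains the separation theorems. Section 3 treats equivalence, singularity and estimation, and discusses the scope of the results. Appendix A proves a general theorem on convolution equations with random solutions. Appendix B contains the proofs of the main results.

### 1.4 Notation

Kernels vanish on $(-\infty,0]$, and $x\cdot y=\sum_i x_iy_i$. We write $\mathcal E'$ for the commutative convolution ring of compactly supported distributions on $\mathbb R$. For $u\in\mathcal E'$ we put $\hat u(\omega)=\langle u,e^{-i\omega\cdot}\rangle$ and $v(u)=\inf\operatorname{supp}u$, with $v(0)=\infty$. Titchmarsh's theorem (Hörmander, 1990, Theorem 4.3.3) states that
$$v(u*w)=v(u)+v(w),\qquad u,w\in\mathcal E'.\tag{1.2}$$
For vectors, $G*\eta$ means $\sum_jG_j*\eta_j$.

A càdlàg path $z$ on $[0,T]$ with $z_0=0$ defines the distribution $\langle dz,f\rangle=f(T)\cdot z_T-\int_0^Tf'\cdot z\,ds$. For semimartingales this is the stochastic integral. We write $z^{[m]}_t=\sum_{s\le t}\Delta z_s\mathbf 1\{|\Delta z_s|>1/m\}$. Distributions carry the $\sigma$-field generated by the test functions, of which a countable dense family suffices. We fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Constants $c,C>0$ may change from line to line.

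## 2 Separation of mixed moving averages

We first specify the driving processes.

**Definition 2.1.** A *driver* is an $\mathbb R^q$-valued càdlàg process $L$ on $[0,T]$, with $L_0=0$, such that:

- (D1) $L$ has the law of a quasi-left-continuous semimartingale without continuous martingale part.
- (D2) For every $f\in C^\infty(\mathbb R;\mathbb R^q)$ there are constants $c_m$ such that
$$\sum_{s\le T}f(s)\cdot\Delta L_s\,\mathbf 1\{|f(s)\cdot\Delta L_s|>1/m\}+c_m\ \xrightarrow{\ \mathbb P\ }\ \int_0^Tf\cdot dL .$$

Condition (D2) excludes a random drift. The following processes are drivers.

- Every Lévy process without Gaussian part, by the Lévy–Itô decomposition of $\int_0^\cdot f\cdot dL$. Its components may be dependent.
- Every integral $\int\sigma\,dZ$, where $Z$ is a symmetric Lévy process without Gaussian part and $\sigma$ is a locally bounded predictable matrix process. Here $c_m=0$ by symmetry.
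- The sum of the marks of a non-explosive marked point process with continuous compensator, such as a Hawkes process.

A *model* is a pair $(g,L)$, where $g\in L^1([0,T];\mathbb R^q)$ is deterministic and $L$ is a driver. The observation $X$ is the restriction of the distribution $g*dL$ to $(-\infty,T)$, that is,
$$X(\varphi)=\int_0^T\Big(\int\varphi(t)g(t-s)\,dt\Big)\cdot dL_s,\qquad\varphi\in C_c^\infty(-\infty,T).$$
This is the path (1.1) whenever the stochastic Fubini theorem applies, for instance if $L$ is a Lévy process and $g\in L^2$.

The pulses and the *pulse measure* are
$$\gamma_s=g(\cdot-s)\cdot\Delta L_s\in L^1[0,T],\qquad\Pi=\sum_{s:\,\gamma_s\ne0}\delta_{\gamma_s}.$$
Thus $\Pi$ is a point measure on $E=L^1[0,T]\setminus\{0\}$, finite outside every neighbourhood of zero. By (D2), $X$ is almost surely a measurable function of $\Pi$. The main result is the converse.

**Theorem 2.2 (Separation).**

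(i) *Let $(g,L)$ and $(g',L')$ be models on one probability space, with arbitrary dimensions and arbitrary joint law. Then $\Pi=\Pi'$ almost surely on the event $\{X=X'\}$.*

(ii) *For every countable family of models there is a measurable map $\Phi$ such that $\Pi=\Phi(X)$ almost surely in each of them.*

So $X$ and $\Pi$ generate the same $\sigma$-field, up to null sets. This describes exactly what can be learned about $L$. In particular, we obtain the following.

**Corollary 2.3.** *Assume one of the following conditions.*

(a) *No nontrivial linear combination of $g_1,\dots,g_q$ vanishes on an interval $[0,\varepsilon]$.*

(b) *The components of $L$ have no common jumps, $0\in\operatorname{supp}g_j$ for all $j$, and no two kernels are proportional on an interval $[0,\varepsilon]$.*

*Then $L$ is almost surely a measurable function of $X$. If $L$ is a Lévy process, $X$ and $L$ generate the same completed filtration.*

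If the integrals start at $-\infty$, the past adds a remainder to $X$. For the usual kernels this remainder is analytic; see Lemma B.4. The next theorem shows that it then hides nothing.

**Theorem 2.4 (Unobserved past).** *Consider models whose kernels are real analytic on $(0,T)$.*

(i) *In any coupling of two such models, $\Pi=\Pi'$ almost surely on the event that $X-X'$ is real analytic on $(0,T)$.*

(ii) *Let countably many such models be given, each with a random analytic function $R$ on $(0,T)$, which may depend on $L$. There is a measurable map $\Phi$ such that $\Pi=\Phi\big((X+R)|_{(0,T)}\big)$ almost surely in each of them.*

Nothing beyond integrability is assumed at the origin. Kernels such as $e^{-1/t}$ are allowed, for which $X$ has $C^\infty$ paths.

*Remark 1.* The hypotheses cannot simply be dropped. Let $Z$ be a symmetric stable process with index below two.

(a) Let $W$ be an independent Brownian motion. Given $Z$, the law of $W_t+\int_0^tZ_s\,ds$ is equivalent to Wiener measure. Hence the jumps of $Z$ cannot be recovered.

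(b) For $g(t)=(1,t)$ and $L=(-\int_0^\cdot Z_s\,ds,\,Z)$ we have $X=0$. Here (D2) fails.

(c) The stationary process $Z_t-Z_{t-2T}$ has the kernel $\mathbf 1_{(0,2T]}$, and its remainder is not analytic. On $[0,T]$, the start of a pulse cannot be told from the end of an old one.

## 3 Inference for mixed moving averages

### 3.1 Equivalence and singularity

Let $(g,L)$ and $(g',L')$ be models with Lévy drivers, and let $P$ and $P'$ be the laws of $X$ and $X'$. Then $\Pi$ is a Poisson measure. Its intensity $\Lambda$ is the image on $E$ of $ds\,\nu(dx)$ under $(s,x)\mapsto g(\cdot-s)\cdot x$, where $\nu$ is the Lévy measure of $L$.

Let $b(\varphi)$ be the drift in the Lévy–Khintchine triplet of $X(\varphi)$, for the truncation function $\tau(y)=y\mathbf 1\{|y|\le1\}$. We consider the conditions
$$\mathcal H^2:=\int_E\big(\sqrt{d\Lambda}-\sqrt{d\Lambda'}\big)^2<\infty,\tag{3.1}$$
$$b'(\varphi)-b(\varphi)=\int_E\tau(\langle\gamma,\varphi\rangle)\,(\Lambda'-\Lambda)(d\gamma)\quad\text{for all }\varphi.\tag{3.2}$$
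Under (3.1), the integral in (3.2) converges absolutely by the Cauchy–Schwarz inequality. For symmetric drivers both sides of (3.2) vanish.

**Theorem 3.1.** *If (3.1) or (3.2) fails, then $P\perp P'$. If both hold, then*
$$\int\sqrt{dP\,dP'}=e^{-\mathcal H^2/2},$$
*and $P\ll P'$ if and only if $\Lambda\ll\Lambda'$. In that case $dP/dP'$ is the likelihood ratio of the two Poisson measures, evaluated at $\Phi(X)$.*

From now on $L=Z$ has independent symmetric stable components, with $\mathbb E e^{i\lambda Z_1^j}=e^{-|\lambda|^{\beta_j}}$ and $0<\beta_j<2$. The parameter is $\theta=(q,(\beta_j,g_j)_{j\le q})$. The order of the components and the signs of the kernels do not affect the law. We impose the following identifiability condition.

- (I) Each $g_j$ has $0$ in its support. If $i\ne j$ and $g_i$, $g_j$ are proportional, then $\beta_i\ne\beta_j$ and $\beta_i>\beta_j/2$.

The last inequality is the condition of Aït-Sahalia and Jacod (2012). Here it is needed only between components with proportional kernels.

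**Corollary 3.2.** *Let $\theta$ and $\theta'$ satisfy (I), with arbitrary kernels in $L^1[0,T]$. Then $P\perp P'$, unless $\theta$ and $\theta'$ agree up to order and signs. If the kernels are analytic on $(0,T)$, this remains true after adding arbitrary random analytic functions to $X$ and $X'$.*

Together with Lemma B.4, the second statement contains Theorem 3.4 of Mies and Podolskij (2023).

### 3.2 Estimation from high-frequency data

We now observe $X_{T/n},X_{2T/n},\dots,X_T$, where $T$ is fixed and
$$X_t=\sum_{j=1}^q\int_{-\infty}^t\big[g_j(t-s)-g_j(-s)\big]\,dZ^j_s.\tag{3.3}$$
Let $\mathcal K_\beta$ be the space of real functions on $(0,\infty)$ that extend holomorphically to some sector $\{|\arg\zeta|<\vartheta\}$ and satisfy there
$$|g(\zeta)|\le C|\zeta|^{-a}\ \text{ for }|\zeta|\le1,\qquad|g'(\zeta)|\le C|\zeta|^{-b}\ \text{ for }|\zeta|\ge1,\tag{3.4}$$
with some $a<\min(1,1/\beta)$ and $b>1/\beta$. None of the constants is assumed known. The space contains the fractional kernels $t^{H-1/\beta}$ with $(1/\beta-1)_+<H<1$, their exponentially tempered versions, causal CARMA kernels, and $e^{-t-1/t}$.

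Let $\Theta$ be the set of all $\theta$ satisfying (I), with $q\in\mathbb N$ arbitrary and $g_j\in\mathcal K_{\beta_j}$. Put $\operatorname{dist}(\theta,\theta')=1$ if $q\ne q'$. Otherwise put
$$\operatorname{dist}(\theta,\theta')=1\wedge\min\,\max_{j\le q}\Big(|\beta_j-\beta_j'|+\int_0^\infty|g_j(t)-g'_j(t)|e^{-t}dt\Big).$$
Here $g_j'$ are the kernels of $\theta'$, and the minimum runs over the relabellings and sign changes of $\theta'$.

**Theorem 3.3 (Consistent estimation).** *There are estimators $\hat\theta_n$, based on $X_{T/n},\dots,X_T$, such that $\operatorname{dist}(\hat\theta_n,\theta)\to0$ in probability for every $\theta\in\Theta$. In particular, $\mathbb P_\theta(\hat q_n=q)\to1$. The same holds for the model (1.1).*

Pairwise singularity is not enough for such a conclusion, even for one component with a known index.

**Theorem 3.4.** *Consider (1.1) with $q=1$ and known $\beta\in(0,2)$. Let $\mathcal G$ be the set of $g\in C^\infty[0,T]$ with $0\in\operatorname{supp}g$. Kernels in $\mathcal G$ that differ by more than a sign give singular laws. Nevertheless, there are no estimators $\hat g_n$, even based on the whole path, such that $\min_\pm\|\hat g_n\pm g\|_{L^1[0,T]}\to0$ in probability for every $g\in\mathcal G$.*

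### 3.3 Discussion

Theorem 3.3 has no Gaussian analogue. For $\beta=2$, the kernels $1$ and $e^{-t}$ in (1.1) give Brownian motion and the Ornstein–Uhlenbeck process, whose laws are equivalent. For $\beta<2$, an arbitrarily short window reveals the kernels on the whole half-line, however smooth they are. In particular, the restriction $H_j<H_1+1/(2\beta_j)$ of Mies and Podolskij (2023) is not needed for consistency when all $\beta_j\in[1,2)$, and $q$ can be selected from the data.

Our results are qualitative. The maps $\Phi$ and the estimators come from existence arguments, and we obtain neither algorithms nor rates. Gaussian components, two-sided kernels and kernels that are not integrable at zero are not covered. We also do not know whether Theorem 3.3 extends to all real analytic kernels.

## Appendix A. Convolution equations with random solutions

We call a sequence of probability measures $\rho_l$ on $\mathbb R$ *spreading* if $\hat\rho_l(t)\to0$ for every $t\ne0$.

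Let $\eta$ be a random element of $(\mathcal E')^k$ supported in $[0,T]$. Suppose that it comes with a measurably enumerated countable set of points $s$, called *atoms*, with weights $\eta\{s\}\in\mathbb R^k\setminus\{0\}$. Suppose also that we are given random vector measures $\eta_m$, each carried by finitely many atoms, such that for each atom $\eta_m\{s\}=\eta\{s\}$ for all large $m$.

Let $\Gamma$ be a deterministic countable subgroup of $\mathbb R$. A *cluster* of $\eta$ is a measure $\kappa=\sum_{s\in S}\eta\{s\}\delta_s$, where $S\neq\emptyset$ is the set of all atoms in one coset of $\Gamma$. We impose the following conditions.

- (C.1) For each $a\notin\Gamma$, almost surely no two atoms differ by $a$. Almost surely each coset contains finitely many atoms.
- (C.2) For every spreading sequence, every $p\in[1,\infty)$ and every $\varepsilon>0$,
$$\lim_{m\to\infty}\limsup_{l\to\infty}\mathbb P\big(\|\hat\eta-\hat\eta_m\|_{L^p(\rho_l)}>\varepsilon\big)=0.$$
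- (C.3) For each deterministic $f\in C^\infty(\mathbb R;\mathbb R^k)$, we have $\langle\eta,f\rangle=0$ almost surely on the event that $\langle\kappa,f\rangle=0$ for all clusters $\kappa$.

**Theorem A.1.** *Assume (C.1)–(C.3). Let $G\in(\mathcal E')^k$ be deterministic and supported in $[0,\infty)$. If $v(G*\eta)\ge T$ almost surely, then almost surely $v(G*\kappa)\ge T$ for every cluster $\kappa$.*

*Proof.* Let $e_1,\dots,e_k$ be the unit vectors. Independently and with probability $1/2$, replace $\eta$ and all $\eta_m$ by one of the measures $e_j\delta_T$, chosen uniformly. This preserves the hypotheses, and it suffices to prove the claim for the modified $\eta$.

Let $\eta^0,\dots,\eta^k$ be independent copies of $\eta$. Taking the determinant in the ring $\mathcal E'$, put
$$D=\det(\eta^1,\dots,\eta^k),\qquad v_0=\operatorname{ess\,inf}v(D).$$
Since $D=\delta_{kT}$ with positive probability, we have $0\le v_0\le kT$.

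*Step 1: different clusters do not interfere.* Let $s^i,t^i$ be atoms of $\eta^i$, for $1\le i\le k$, with $\sum_i(s^i-t^i)\in\Gamma$. If $s^j-t^j\notin\Gamma$ for some $j$, this difference lies in a countable subset of $\mathbb R\setminus\Gamma$ determined by the other copies. By independence and (C.1), this happens with probability zero.

Hence, almost surely, different tuples of clusters $(\kappa^1,\dots,\kappa^k)$ give measures $\det(\kappa^1,\dots,\kappa^k)$ that are carried by different cosets. Let $D_m=\det(\eta^1_m,\dots,\eta^k_m)$, a measure with finitely many atoms. By multilinearity, the restriction of $D_m$ to the coset of a given tuple equals $\det(\kappa^1,\dots,\kappa^k)$ for all large $m$.

*Step 2: from the noise to the clusters.* We show that, almost surely,
$$v\big(\det(\kappa^1,\dots,\kappa^k)\big)\ge v_0\quad\text{for all clusters }\kappa^i\text{ of }\eta^i.\tag{A.1}$$
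Choose $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=1$ and $\hat\phi\ge0$. Then $\phi_l(t):=\phi(lt)=\int e^{i\omega t}\rho_l(d\omega)$ for a spreading sequence $\rho_l$. Moreover, $\sup_t|u*\phi_l(t)|\le\|\hat u\|_{L^1(\rho_l)}$ for every $u\in\mathcal E'$.

Fix $m$. For all large $l$, each atom $t<v_0$ of $D_m$ satisfies $D_m*\phi_l(t)=D_m\{t\}$ and $D*\phi_l(t)=0$. Therefore, almost surely for all large $l$,
$$Y_m:=\max_{t<v_0}|D_m\{t\}|\le\|\hat D-\hat D_m\|_{L^1(\rho_l)}.$$
The Fourier transform turns $D$ into an ordinary determinant. By the inequalities of Hadamard and Hölder, the right-hand side is at most
$$\sum_{i}\|\hat\eta^i-\hat\eta^i_m\|\prod_{j\ne i}\big(\|\hat\eta^j\|+\|\hat\eta^j-\hat\eta^j_m\|\big),$$
with all norms in $L^k(\rho_l)$. Each $\hat\eta_m$ is a bounded function, so (C.2) implies that $\|\hat\eta\|$ is bounded in probability as $l\to\infty$. A second use of (C.2) gives $Y_m\to0$ in probability, and hence almost surely along a subsequence.

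By Step 1, the mass of $\det(\kappa^1,\dots,\kappa^k)$ at any $t<v_0$ has modulus at most $Y_m$ for all large $m$. This proves (A.1).

*Step 3: from the clusters back to the noise.* We show by induction on $j=0,\dots,k-1$ that, almost surely,
$$v\big(\det(\eta^1,\dots,\eta^j,\kappa^{j+1},\dots,\kappa^k)\big)\ge v_0\quad\text{for all clusters }\kappa^i\text{ of }\eta^i.\tag{A.2}$$
The case $j=0$ is (A.1). Let $j\ge1$ and fix $\varphi\in C_c^\infty(-\infty,v_0)$. Condition on all copies except $\eta^j$, and fix one of the countably many choices of $\kappa^{j+1},\dots,\kappa^k$. Expanding along the $j$-th column gives
$$\big\langle\det(\eta^1,\dots,\eta^{j-1},u,\kappa^{j+1},\dots,\kappa^k),\varphi\big\rangle=\langle u,f\rangle,\qquad u\in(\mathcal E')^k,$$
where $f$ is smooth and is deterministic under the conditioning. By the induction hypothesis, $f$ annihilates all clusters of $\eta^j$. By (C.3), it annihilates $\eta^j$. Letting $\varphi$ run through a countable dense set yields (A.2).

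*Step 4: Cramer's rule.* For a cluster $\kappa$ of $\eta^0$, let $D^i(\kappa)$ be the determinant $D$ with its $i$-th column replaced by $\kappa$. By (A.2) with $j=k-1$ and exchangeability, almost surely $v(D^i(\kappa))\ge v_0$ for all $i$ and $\kappa$. Cramer's rule holds in every commutative ring and gives $D*\kappa=\sum_iD^i(\kappa)*\eta^i$. Hence
$$D*(G*\kappa)=\sum_{i=1}^kD^i(\kappa)*(G*\eta^i).$$
The right-hand side vanishes on $(-\infty,v_0+T)$. By (1.2),
$$v(D)+v(G*\kappa)\ge v_0+T.$$
For every $\varepsilon>0$, the event $\{v(D)<v_0+\varepsilon\}$ has positive probability and is independent of $\eta^0$. Thus almost surely $v(G*\kappa)\ge T-\varepsilon$ for all clusters of $\eta^0$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## Appendix B. Proofs of the main results

Section B.1 verifies the conditions of Appendix A. Sections B.2 and B.3 prove the separation theorems, Section B.4 treats singularity, and Sections B.5 and B.6 treat estimation.

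### B.1 Preliminaries about drivers

Let $L$ and $L'$ be drivers on one probability space, let $k=q+q'$, and let $A$ be an event with $\mathbb P(A)>0$. Let $\mu$ and $\tilde\mu$ be independent, each distributed as $(dL,dL')$ under $\mathbb P(\cdot\mid A)$. Put
$$\eta=\mu-\tilde\mu.\tag{B.1}$$
Its atoms are the jump times, and its weights are the jumps. We define $\eta_m$ by replacing each of the four paths $z$ by $z^{[m]}$.

**Lemma B.1.** *There is a countable group $\Gamma$ for which $\eta$ satisfies (C.1)–(C.3). The clusters of $\eta$ are those of $\mu$ and of $-\tilde\mu$. Each cluster of $\mu$ has the form $(\Delta L_s\,\delta_s,\ \Delta L'_{s'}\,\delta_{s'})$, where one of the two entries may vanish.*

*Proof.* Null sets and limits in probability survive conditioning on $A$, because $\mathbb P(\cdot\mid A)\le\mathbb P(\cdot)/\mathbb P(A)$.

*Condition (C.1).* If $S$ is a stopping time and $a>0$, then $S+a$ is predictable. By quasi-left-continuity, a driver therefore almost surely has no jump at a given time, and no two jumps at a given distance $a>0$.

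Let $\Gamma$ be generated by those $a$ that occur with positive probability as a difference of two atoms of $\mu$. There are countably many such differences, and the law of each has countably many point masses. So $\Gamma$ is countable. It follows that each coset contains at most one jump of $L$ and at most one jump of $L'$.

Given $\tilde\mu$, the atoms of $\mu$ almost surely avoid any prescribed countable set. Hence no fixed $a$ is the difference of an atom of $\mu$ and an atom of $\tilde\mu$, and no coset contains atoms of both. This proves (C.1) and the description of the clusters.

*Condition (C.2).* It suffices to treat one driver and $p\ge2$. The canonical representation (Jacod and Shiryaev, 2003, Theorem II.2.34) and (D1) give $L-L^{[m]}=M^m+B^m$. Here $B^m$ is continuous and of finite variation, and $M^m$ is a local martingale whose quadratic variation has trace
$$[M^m]_t=\sum_{s\le t}|\Delta L_s|^2\,\mathbf 1\{|\Delta L_s|\le1/m\}.$$
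Let $S=T\wedge\inf\{t:[M^1]_t>K\}$, so that $[M^m]_S\le K+1$. The Burkholder–Davis–Gundy inequality gives
$$\sup_\omega\mathbb E\Big|\int_0^Se^{-i\omega s}\,dM^m_s\Big|^p\le C_p\,\mathbb E[M^m]_S^{p/2}\to0\qquad(m\to\infty).$$
We may integrate this bound against any $\rho_l$, and $\mathbb P(S<T)\to0$ as $K\to\infty$. This settles the martingale part.

For fixed $m$, the measure $dB^m$ has no point masses, so
$$\int|\widehat{dB^m}|^2d\rho_l=\iint\hat\rho_l(s-t)\,dB^m_s\cdot dB^m_t\to0\qquad(l\to\infty).$$
As $\widehat{dB^m}$ is bounded, its norm in $L^p(\rho_l)$ also tends to zero.

*Condition (C.3).* Write $f=(f_1,f_2)$ and apply (D2) to the four paths. The constants cancel between $\mu$ and $\tilde\mu$. So $\langle\eta,f\rangle$ is the limit in probability of the signed sum of the four truncated sums. Suppose that $f$ annihilates all clusters. Then $f_1(s)\cdot\Delta L_s=-f_2(s')\cdot\Delta L'_{s'}$ within each cluster of $\mu$. The two truncated sums belonging to $\mu$ therefore cancel for every $m$, and so do those belonging to $\tilde\mu$. ∎

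### B.2 Arbitrary kernels

*Proof of Theorem 2.2.* (i) Let $A=\{X=X'\}$, assume $\mathbb P(A)>0$, and put $G=(g,-g')$. The distribution $\eta$ in (B.1) satisfies $v(G*\eta)\ge T$. By Lemma B.1 and Theorem A.1, $G*\kappa$ vanishes on $(-\infty,T)$ for every cluster $\kappa$ of $\mu$. On $[0,T]$ we have $G*\kappa=\gamma_s-\gamma'_{s'}$. Every jump belongs to exactly one cluster. Hence the clusters match the nonzero pulses of the two models bijectively, and $\Pi=\Pi'$.

(ii) Draw a model index $J$ from a law with full support, and then draw its driver $L$. Let $(J',L')$ be a conditionally independent copy given $X$.

Fix indices $j$ and $j'$. On $\{J\ne j\}$, replace $L$ by an independent copy of the $j$-th driver. On $\{J'\ne j'\}$, replace $L'$ by an independent copy of the $j'$-th driver. This gives a coupling of the models $j$ and $j'$ whose observations agree on $\{J=j,J'=j'\}$. By (i), $\Pi=\Pi'$ on this event, and hence almost surely.

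Two conditionally independent and identically distributed elements of a standard Borel space agree almost surely only if their conditional law is a point mass. We let $\Phi(X)$ be its location. ∎

*Proof of Corollary 2.3.* Under either condition, the pulse of a jump at $s<T$ is nonzero and its support starts at $s$. Its shape then determines $\Delta L_s$. So $\Pi$ determines the jumps, which determine $L$ by (D2). For a Lévy process, we apply this with every horizon $t\le T$. ∎

### B.3 Analytic kernels

Mies and Podolskij (2023) detect the roughest component first. The following deterministic lemma is a version of that idea which needs no roughness exponent.

**Lemma B.2.** *Let $\eta\in(\mathcal E')^k$ be deterministic, with atoms and approximations $\eta_m$ as in Appendix A. Let $V$ be a subspace of $\mathbb R^k$. Let $u_l\in C_c^\infty(\mathbb R;V+iV)$ have $\|u_l\|_2=1$ and supports shrinking to $\{0\}$, and let $\|u_l\cdot x\|_2^2\to Q(x)$ for all $x\in\mathbb R^k$. Assume that*
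$$u_l*\eta\to0\ \text{ locally uniformly on }(0,T),\qquad\liminf_m\liminf_l\|u_l*(\eta-\eta_m)\|_2=0.\tag{B.2}$$
*Then $\{Q=0\}$ is a subspace that does not contain $V$, and it contains $\eta\{s\}$ for every atom $s\in(0,T)$.*

The limit $Q$ always exists along a subsequence.

*Proof.* The quadratic form $Q$ is nonnegative and has trace one on $V$. This gives the first claim. Let $m$ be such that $\eta_m\{s\}=\eta\{s\}$. Choose a compact interval $J\subset(0,T)$ centred at $s$ that contains no other atom of $\eta_m$. For large $l$,
$$\|u_l\cdot\eta\{s\}\|_2=\|u_l*\eta_m\|_{L^2(J)}\le\|u_l*\eta\|_{L^2(J)}+\|u_l*(\eta-\eta_m)\|_2 .$$
By (B.2), $Q(\eta\{s\})=0$. ∎

*Proof of Theorem 2.4.* Part (ii) follows from (i) as in the proof of Theorem 2.2. For (i), let $A$ be the event that $X-X'$ is analytic on $(0,T)$, and assume $\mathbb P(A)>0$. Take $\eta$ from (B.1) and put $G=(g,-g')$.

Let $V$ be the smallest deterministic subspace that almost surely contains all weights of $\eta$. Applying (C.3) to $f=y\varphi$ with $y\perp V$ shows that $\eta$ takes values in $V$. Let $h$ be the orthogonal projection of $G$ onto $V$. Then $h*\eta=G*\eta$ is analytic on $(0,T)$. It suffices to show that $h=0$, because then $g\cdot\Delta L_s=g'\cdot\Delta L'_s$ for all $s$, almost surely on $A$.

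Suppose that $h\ne0$. Since $h$ vanishes on the negative axis and is analytic on $(0,T)$, it is not analytic at zero. Hence for each $l$ there is an order $r=r_l\ge1$ with
$$\|h^{(r)}\|_{L^2(-1,T/2)}>l^r\,r!.$$
Here the derivative is distributional and the norm may be infinite. Let $\psi_l$ be a smooth probability density supported in $[0,\varepsilon_l]$, with $\varepsilon_l<1/l$. By lower semicontinuity of the norm, $(h*\psi_l)^{(r)}$ satisfies the same inequality if $\varepsilon_l$ is small enough. Let $w_l$ be this function divided by its norm in $L^2(-1,T/2)$.

On a compact subset of $(0,T)$, Cauchy's estimates bound $h^{(r)}$, $h^{(r+1)}$ and $(h*\eta)^{(r)}$ by $C^rr!$. Since $(C/l)^r\le C/l$ for large $l$, the functions $w_l$, $w_l'$ and $w_l*\eta$ tend to zero locally uniformly on $(0,T)$.

If $\delta_l\to0$ slowly enough, then $(1-\chi(\cdot/\delta_l))w_l\to0$ in $C^1[0,T']$ for every $T'<T$. Integration by parts shows that its convolution with $\eta$ tends to zero uniformly on $[0,T']$. Moreover, $\|\chi(\cdot/\delta_l)w_l\|_2\to1$. Let $u_l$ be $\chi(\cdot/\delta_l)w_l$, normalized in $L^2$. It satisfies the first condition in (B.2).

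The $u_l$ are deterministic, and $\rho_l(d\omega)=|\hat u_l(\omega)|^2d\omega/2\pi$ is spreading because their supports shrink. By Plancherel's theorem,
$$\|u_l*(\eta-\eta_m)\|_2\le\|\hat\eta-\hat\eta_m\|_{L^2(\rho_l)}.$$
Pass to a subsequence along which $Q$ exists. By (C.2) and Fatou's lemma, the second condition in (B.2) holds almost surely. There are no atoms at $0$ or $T$. So Lemma B.2 places all weights of $\eta$ in a deterministic proper subspace of $V$, which is a contradiction. ∎

### B.4 Equivalence and singularity

We use the following facts about Poisson measures with $\sigma$-finite intensities $\Lambda$ and $\Lambda'$ (Liese, 1975; Takahashi, 1990). The Hellinger affinity of their laws is $e^{-\mathcal H^2/2}$. The first law is absolutely continuous with respect to the second if and only if $\Lambda\ll\Lambda'$ and $\mathcal H<\infty$.

*Proof of Theorem 3.1.* By Theorem 2.2, a single map $\Phi$ carries $P$ and $P'$ to the laws of $\Pi$ and $\Pi'$. If $\mathcal H=\infty$, these laws are singular, and hence $P\perp P'$.

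Assume (3.1), and define
$$\Psi_\varphi(\Pi)=b(\varphi)+\lim_{m\to\infty}\int_{\{|\langle\gamma,\varphi\rangle|>1/m\}}\Big[\langle\gamma,\varphi\rangle\,\Pi(d\gamma)-\tau(\langle\gamma,\varphi\rangle)\,\Lambda(d\gamma)\Big].$$
By the Lévy–Itô decomposition, almost surely
$$X(\varphi)=\Psi_\varphi(\Pi),\qquad X'(\varphi)=\Psi_\varphi(\Pi')+b_0(\varphi),$$
where $b_0(\varphi)$ is the left side of (3.2) minus the right side. If some $b_0(\varphi)$ is nonzero, the statistic $X(\varphi)-\Psi_\varphi(\Phi(X))$ separates $P$ from $P'$.

Otherwise $\Psi$ inverts $\Phi$ almost surely under both laws. The pair $(P,P')$ is then isomorphic to the pair of Poisson laws, and the remaining claims follow. ∎

For a stable parameter $\theta$, a path $z$ and a function $e\ne0$, let $N_e(y)$ be the number of times $s\le t$ at which $g\cdot\Delta z_s=xe$ for some $|x|>y$. Here $t\in(0,T]$ is fixed. By the law of the iterated logarithm for the Poisson process, almost every path of $Z^j$ satisfies
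$$\#\{s\le t:|\Delta z^j_s|>y\}=c_{\beta_j}t\,y^{-\beta_j}+O\big(y^{-\beta_j/2}\log(1/y)\big),\qquad y\downarrow0,\tag{B.3}$$
where $c_\beta>0$ depends only on $\beta$.

**Lemma B.3.** *Let $\theta$ satisfy (I). Let the components of $z$ satisfy (B.3) and have no common jumps. Then the function $N_e$ determines the set of pairs $(\beta_j,|b_j|)$ for which $g_j=b_je$.*

*Proof.* This set is empty if and only if $N_e=0$. Otherwise let $\bar\beta$ be its largest index. Then
$$N_e(y)=t\sum_{j:\,g_j=b_je}c_{\beta_j}|b_j|^{\beta_j}y^{-\beta_j}+O\big(y^{-\bar\beta/2}\log(1/y)\big).$$
The leading term determines $\bar\beta$. By (I), the exponents in the sum are distinct and exceed $\bar\beta/2$. Such an expansion is unique. ∎

*Proof of Corollary 3.2.* Choose $t>0$ so small that any two non-proportional kernels from the two models remain non-proportional on $[0,T-t]$. By (I), a pulse reveals its starting time $s$. If $s\le t$, it also reveals $g\cdot\Delta Z_s$ on $[0,T-t]$. For each kernel $e$ of either model, $N_e$ is therefore the same measurable function of the pulse measure in both models.

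By Lemma B.3, the laws of $\Pi$ and $\Pi'$ are singular unless $\theta$ and $\theta'$ agree up to order and signs. The claims now follow from Theorems 2.2(ii) and 2.4(ii). ∎

### B.5 Consistent estimation

For estimation we must also exclude competing kernels that depend on the realized noise. This requires a pathwise form of Theorem 2.4, which we prepare with three lemmas.

**Lemma B.4.** *Let $g_j\in\mathcal K_{\beta_j}$ for all $j$. The process (3.3) has a measurable version which equals $g*dZ+R$ on $(0,T)$. Here $dZ$ is restricted to $[0,T]$, and $R$ is analytic on $(0,\infty)$.*

*Proof.* Consider one component. Choose $p\in(\max(1,\beta),2)$ with $ap<1$, so that $g\in L^p[0,T]$. The jumps larger than one contribute finitely many integrable functions to $\int_0^tg(t-s)\,dZ_s$. For the martingale $M=Z-Z^{[1]}$ we have $\mathbb E|\int f\,dM|^p\le C\|f\|_p^p$. Approximating $g$ in $L^p$ by smooth kernels shows that the integral has a version with integrable paths, equal to the distribution $g*dZ$.

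Let $R_t$ be the integral over $(-\infty,0]$. Almost surely $|Z_s|=O(|s|^{b_1})$ as $s\to-\infty$, for any $b_1\in(1/\beta,b)$. Integration by parts gives
$$R_t-R_1=\int_{-\infty}^0\big[g'(t-s)-g'(1-s)\big]Z_s\,ds.$$
By (3.4) and Cauchy's estimate, the bracket is $O((1+|s|)^{-b-1})$, locally uniformly for $t$ in a smaller sector. So the integral is holomorphic there. ∎

Let $\mathcal U(\delta,K)$ be the set of smooth complex functions $u$ supported in $[-\delta,\delta]$ with $\|u\|_2\le1$ and $\|u'\|_2\le\delta^{-K}$.

**Lemma B.5.** *Almost every path $z$ of a symmetric $\beta$-stable process satisfies, for all $K$,*
$$\lim_{m\to\infty}\limsup_{\delta\downarrow0}\sup_{u\in\mathcal U(\delta,K)}\|u*d(z-z^{[m]})\|_2=0.\tag{B.4}$$

*Proof.* After increasing $K$ by one, we may restrict to dyadic $\delta$. Fix $p\in(\beta,2)$ and put $y=\delta^{1/p}$. For $y<1/m$, write $Z-Z^{[m]}=N+S$, where $N$ is the sum of the jumps with size in $(y,1/m]$.

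The number of jumps exceeding $y$ in an interval of length $4\delta$ is Poisson with mean $C\delta^{1-\beta/p}$. Choose an integer $n_0\ge2/(1-\beta/p)$. By the Borel–Cantelli lemma, for small $\delta$ no interval of length $2\delta$ contains more than $n_0$ such jumps. The Cauchy–Schwarz inequality then gives
$$\|u*dN\|_2^2\le n_0\sum_{s\le T}|\Delta Z_s|^2\,\mathbf 1\{|\Delta Z_s|\le1/m\}.$$
The right-hand side tends to zero as $m\to\infty$.

The process $S$ is a martingale with jumps bounded by $y$. Partition $[0,T]$ into intervals $I_i$ of length $\delta$, the last possibly shorter, and put $\xi_i(\omega)=\int_{I_i}e^{-i\omega s}dS_s$. For $r\ge2$, Kunita's inequality (Applebaum, 2009, Theorem 4.4.23) gives
$$\mathbb E|\xi_i(\omega)|^r+\mathbb E|\xi_i'(\omega)|^r\le C_r\big[(\delta y^{2-\beta})^{r/2}+\delta y^{r-\beta}\big]\le C_ry^r.$$
Applying Sobolev's inequality on unit intervals and summing, we obtain $\mathbb E\sup_\omega|\xi_i(\omega)|^r/(1+\omega^2)\le C_ry^r$.

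Put $\Xi_i=\sup_\omega|\xi_i(\omega)|^2(1+\omega^2)^{-2/r}$ and $\lambda=1/p-1/2>0$. Then $\mathbb E\sum_i\Xi_i\le C_r\delta^{2\lambda}$. So, almost surely, for every integer $r\ge2$ we have $\sum_i\Xi_i\le\delta^\lambda$ for all small dyadic $\delta$.

Each point lies in the supports of at most four of the functions $u*(\mathbf 1_{I_i}dS)$. By Plancherel's theorem and Hölder's inequality,
$$\|u*dS\|_2^2\le\frac4{2\pi}\sum_i\Xi_i\int|\hat u(\omega)|^2(1+\omega^2)^{2/r}d\omega\le4\delta^\lambda(1+\delta^{-2K})^{2/r}.$$
This tends to zero if $r>4K/\lambda$. ∎

**Lemma B.6.** *Let $h\ne0$ be a function on $(0,\infty)$ with values in a subspace $V\subset\mathbb R^k$. Suppose that it extends holomorphically to a sector $\{|\arg\zeta|<\vartheta\}$, with $|h(\zeta)|\le C(|\zeta|^{-a}+|\zeta|)$ for some $a<1$. Let $\eta=dz$ for a càdlàg path $z$, and suppose that $h*\eta$ is analytic on $(0,T)$.*

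*Then there are $K$, $\delta_l\to0$ and functions $u_l$ with values in $V+iV$ and components in $\mathcal U(\delta_l,K)$, such that $\|u_l\|_2=1$ and $u_l*\eta\to0$ locally uniformly on $(0,T)$.*

*Proof.* Fix $0<\alpha<\min(\vartheta,\pi/2)$. Put $h_0=e^{-t}h$, $\eta_0=e^{-t}\eta$ and $F=h_0*\eta_0=e^{-t}(h*\eta)$. For $\omega\ge1$, let
$$\psi(\zeta)=e^{i\omega\zeta-\omega\zeta^2/2},\qquad w=\psi*h_0.$$
We will use
$$|\psi(\zeta)|\le e^{-\omega|\zeta|^2/2}\ \text{ for }0\le\operatorname{Im}\zeta\le1,\qquad\hat\psi(\xi)=\sqrt{2\pi/\omega}\;e^{-(\xi-\omega)^2/(2\omega)}.\tag{B.5}$$

*Concentration.* In $w(t)=\int_0^\infty\psi(t-s)h_0(s)\,ds$, move the path of integration to the contour that follows the ray $\arg s=-\alpha$ down to $\operatorname{Im}s=-1$ and then runs horizontally to $+\infty$. The function $h_0$ is integrable along this contour. A real point $t$ has distance at least $c\min(|t|,1)$ from it. By (B.5), for $\delta\le1$ and $p=1,2$,
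$$\|w\|_{L^p(|t|\ge\delta/2)}+\|w'\|_{L^p(|t|\ge\delta/2)}\le C\omega e^{-c\omega\delta^2}.\tag{B.6}$$

*The filtered equation.* Let $J\subset(0,T)$ be a compact interval, and let $t$ range over a compact subset of its interior. The distribution $F$ is the sum of an integrable function and the derivative of an integrable function, and it is smooth near $J$. So its part outside $J$ contributes $O(\omega e^{-c\omega})$ to $\psi*F(t)$. On $J$, we push the path of integration slightly into the lower half-plane, keeping its endpoints fixed, and use (B.5). Hence
$$w*\eta_0=\psi*F=O(e^{-c\omega})\quad\text{on each compact subset of }(0,T).\tag{B.7}$$

*A lower bound.* By rotating the ray of integration, $\hat h_0$ extends to a bounded holomorphic function on the sector $-\pi-\alpha<\arg\xi<0$, continuous up to the boundary. Put $\sigma=\pi/(\pi+\alpha)<1$. The map $\xi\mapsto\xi^\sigma$ takes this sector to a half-plane. A nonzero bounded holomorphic function $f$ on a half-plane satisfies $\int\log|f(x)|\,(1+x^2)^{-1}dx>-\infty$ along the boundary. Therefore $|\hat h_0(\omega)|\ge e^{-\omega^\sigma}$ along some sequence $\omega=\omega_l\to\infty$.

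Along this sequence, take $\delta=\omega^{-(1-\sigma)/3}$, so that $\omega\delta^2/\omega^\sigma\to\infty$. We have $\|w\|_1\ge|\hat w(\omega)|\ge\omega^{-1/2}e^{-\omega^\sigma}$. By (B.6) and the Cauchy–Schwarz inequality, for large $l$,
$$N_l:=\|e^t\chi(t/\delta)w\|_2\ge e^{-2\omega^\sigma},\qquad\|w\|_2\le CN_l.$$

*Conclusion.* Put $u_l=e^t\chi(t/\delta)w/N_l$, so that
$$u_l*\eta=e^t\big[(\chi(\cdot/\delta)w)*\eta_0\big]/N_l.$$
By (B.6) and integration by parts, removing the cutoff changes the bracket by $O(\delta^{-1}\omega e^{-c\omega\delta^2})$. Together with (B.7), this gives $u_l*\eta\to0$ locally uniformly on $(0,T)$.

Finally, $\hat h_0$ is bounded, so (B.5) gives $\|w'\|_2\le2\omega\|w\|_2+Ce^{-\omega/4}$. Thus $\|u_l'\|_2\le C\omega$. This is at most $\delta^{-K}$ for large $l$ if $K>3/(1-\sigma)$. ∎

*Proof of Theorem 3.3.* We treat (3.3). For (1.1) the proof is the same, with $R=0$.

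*Step 1: pathwise uniqueness.* Call a path $z$ on $[0,T]$ *typical for $\theta$* if the following hold:

- its components have no common jumps and no jump at $T$;
- each component satisfies (B.3) with $t=T$, and (B.4);
- each component is the uniform limit, as $y\downarrow0$, of the sum of its jumps exceeding $y$ in modulus.

Almost every path of $Z$ is typical. The last property is the Lévy–Itô decomposition of a symmetric process (Sato, 1999, Theorem 19.2).

Let $z$ and $z'$ be typical for $\theta,\theta'\in\Theta$, and suppose that $g*dz-g'*dz'$ is analytic on $(0,T)$. We claim that $\operatorname{dist}(\theta,\theta')=0$.

Let $V$ be the span of the jumps of $(z,z')$. If $(x,x')\perp V$, then $x\cdot\Delta z=-x'\cdot\Delta z'$. By the first and third properties, $x\cdot z$ is the limit of the sums of its jumps exceeding $y$ in modulus, and so is $x'\cdot z'$. Hence $x\cdot z=-x'\cdot z'$. So $\eta=(dz,dz')$ takes values in $V$.

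Let $h$ be the projection of $(g,-g')$ onto $V$. Then $h*\eta$ is analytic on $(0,T)$. If $h\ne0$, Lemma B.6 and (B.4) provide functions $u_l$ that satisfy (B.2) along every subsequence. By Lemma B.2, the jumps do not span $V$, which is a contradiction.

Hence $g\cdot\Delta z_s=g'\cdot\Delta z'_s$ for all $s$. The counting functions $N_e$ of the two pairs agree for every $e$, and Lemma B.3 proves the claim.

*Step 2: compactness.* For an integer $M\ge2$, consider all tuples with $q\le M$ and $\beta_j\in[1/M,2-1/M]$ whose kernels satisfy (3.4) with
$$\vartheta=1/M,\qquad C=M,\qquad a=\min(1,1/\beta_j)-1/M,\qquad b=1/\beta_j+1/M.$$
By Montel's theorem, they form a compact metrizable set for locally uniform convergence of the kernels on $(0,\infty)$. The pseudometric $\operatorname{dist}$ is continuous on this set, and (I) defines a relatively open subset. Hence $\Theta$ is an increasing union of compact sets $\Theta_r$, each contained in one of these sets.

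On $\Theta_r$, the law of $(X_{t_1},\dots,X_{t_d})$ is weakly continuous in $(\theta,t_1,\dots,t_d)$. Indeed, its characteristic exponent is
$$\sum_j\int\Big|\sum_i\lambda_i\big[g_j(t_i-s)-g_j(-s)\big]\Big|^{\beta_j}ds.$$
Along a convergent sequence, the integrands converge almost everywhere. Their singularities are at most of order $|s-t_i|^{-1+1/M^2}$, with $t_0=0$, and their tails are at most of order $|s|^{-1-1/M^2}$. Vitali's convergence theorem applies.

*Step 3: singularity of mixtures.* Let $A,A'\subset\Theta_r$ be compact with $\operatorname{dist}(A,A')>0$, and let $\varpi,\varpi'$ be probability measures on them. Let $P_\varpi$ and $P_{\varpi'}$ be the corresponding mixtures of the laws of $X$, restricted to the rational multiples of $T$ in $[0,T]$.

Suppose that these mixtures are not singular. Then we can couple $(\theta,Z)$ and $(\theta',Z')$ so that the restrictions agree with positive probability. Both processes are continuous in probability, so their measurable versions agree almost everywhere on this event. By Lemma B.4, $g*dZ-g'*dZ'$ is then analytic on $(0,T)$.

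Typicality is a Borel property of $(\theta,z)$, so both paths are almost surely typical. Step 1 gives $\operatorname{dist}(\theta,\theta')=0$ with positive probability, which is impossible. Hence $P_\varpi\perp P_{\varpi'}$.

*Step 4: uniform tests.* Let $\mathcal T$ be the convex set of continuous $[0,1]$-valued functions of finitely many of these coordinates. By Step 3,
$$\inf_{\phi\in\mathcal T}\big[\mathbb E_\varpi\phi+\mathbb E_{\varpi'}(1-\phi)\big]=0\quad\text{for all }\varpi,\varpi'.$$
The bracket is affine in $\phi$. By Step 2, it is affine and continuous in $(\varpi,\varpi')$, which ranges over a compact convex set. Under these conditions, the minimax theorem of Fan (1953) allows us to interchange the infimum with the supremum over $(\varpi,\varpi')$. Thus for each $\varepsilon>0$ there is $\phi\in\mathcal T$ with
$$\sup_{\theta\in A}\mathbb E_\theta\phi+\sup_{\theta\in A'}\mathbb E_\theta(1-\phi)<\varepsilon.$$
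Replace the time points in $\phi$ by the nearest points $iT/n$. By the joint continuity in Step 2, the inequality persists for all large $n$. Deciding for $A'$ when $\phi>1/2$ gives a test with both error probabilities below $2\varepsilon$.

*Step 5: the estimator.* Cover $\Theta_r$ by finitely many compact subsets of diameter at most $1/r$. Run a test between any two of them at distance at least $1/r$. Select a set that wins all its tests, if there is one, and output a fixed point of it. Otherwise output an arbitrary fixed parameter.

Choose the error levels so small that, for all $n\ge n_r$, any set containing the true $\theta$ wins all its tests with probability at least $1-1/r$. On that event, the selected set is within $1/r$ of it, so the estimation error is at most $3/r$. We may take $n_r$ strictly increasing. Using the $r$-th procedure for $n_r\le n<n_{r+1}$ gives a consistent sequence of estimators. ∎

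### B.6 Smooth kernels

*Proof of Theorem 3.4.* Singularity follows from Corollary 3.2. Let $g_0(t)=e^{-1/t}$ for $t>0$, and let $Z$ and $Z'$ be independent copies of the driver. The restrictions of $g_0*dZ$ and $g_0*dZ'$ to $[0,T]$ are smooth. By (1.2), they belong to $\mathcal G$ almost surely. On $[0,T]$, consider
$$X=(g_0*dZ')*dZ=(g_0*dZ)*dZ'.$$
Given $Z'$, this is the model (1.1) with kernel $g_0*dZ'$. Given $Z$, it is the model with kernel $g_0*dZ$.

If $\hat g_n$ were consistent on $\mathcal G$, dominated convergence would show that $\hat g_n(X)$ converges in probability, up to sign, to both kernels. Then $g_0*dZ=\pm g_0*dZ'$ on $[0,T]$. By (1.2), $Z=\pm Z'$ on $[0,T)$, which has probability zero. ∎
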